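# Strong Functional Representation at Infinite Mutual Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** The excess functional information $\Psi(X\to Y)$ is the infimum of $I(X;Z|Y)$ over all ways of writing $Y$ as a function of $X$ and an independent $Z$. We study it for smooth pairs, in which $X$ and $Y$ have densities and are tied by $k$ nondegenerate smooth equations, so that $I(X;Y)=\infty$. Under a transversality condition, we determine $\Psi$ to within $\log e$ bits by a formula in which a Jacobian replaces the information density. The converse shows that finite $I(X;Z|Y)$ confines $Y$, given $Z$, to countably many $k$-dimensional Lipschitz surfaces. For two uniformly random perpendicular lines in $\mathbb R^3$ we obtain $\Psi=\log(\pi/e)$. For a uniform line orthogonal to a uniform $k$-dimensional subspace of $\mathbb R^{n+1}$, $n\ge2k\ge4$, we obtain $\Psi=\frac12\log\log k+O(1)$, although $\Psi\le\log e$ once orthogonality is relaxed by any positive tolerance. We also show that the formula can fail without transversality, and that for Cantor noise with digits $0,1$ on the circle, $\Psi$ is zero or infinite according to the parity of the base.

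## I. Introduction

A *representation* of $(X,Y)$ is a random variable $Z$, independent of $X$, such that $Y=g(X,Z)$ for a measurable $g$. Li and El Gamal [1] defined the excess functional information
$$\Psi(X\to Y)=\inf_Z I(X;Z|Y),$$
and their strong functional representation lemma (SFRL) bounds it by $\log(I(X;Y)+1)+4$. If $Y$ is the published output of a randomized procedure, $\Psi$ measures how much more must be disclosed about the input when the seed is published too. This makes sense when $I(X;Y)=\infty$, but the lemma then says nothing.

For example, let $X$ be a uniformly random line through the origin of $\mathbb R^3$, and let $Y$ be a uniformly random line perpendicular to it. We can generate $Y$ by rotating the horizontal perpendicular of $X$ about $X$ through a random angle $Z_1$. Then $(Y,Z_1)$ determines the inclination of $X$, so $I(X;Z_1|Y)=\infty$. We can instead draw an independent line $Z_2$ and take the cross product $Y=X\times Z_2$. This gives $I(X;Z_2|Y)=\log(\pi/e)\approx0.209$ bits. Can a cleverer, possibly very irregular, function do better? What determines $\Psi$ when there is no information density?

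We answer these questions for pairs tied by smooth equations that satisfy a transversality condition. We define a quantity $\Psi_J$ from the Jacobian of the equations and prove
$$\Psi_J\le\Psi\le\Psi_J+\log e.$$
The upper bound does not need transversality, and the lower bound covers all measurable representations. In particular, the cross product is exactly optimal.

For finite mutual information, the SFRL built on work of Harsha *et al.* [2] and Braverman and Garg [3], and Li [4] has found its optimal constant term. Hill, Flamich, Alajaji and Linder [5], [6] determined $\Psi$ to within $\log e$ from the conditional law of the information density given $Y$. Their theorem is the closest to ours. Coban, Shkel and Telatar [7] studied the discrete pairs with $\Psi=0$. These results require $P_{XY}\ll P_X\times P_Y$, which fails for smooth pairs. One cannot simply pass to the limit in them: Section V shows that $\Psi$ can jump by an arbitrarily large amount as a tolerance tends to zero.

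The geometric part of our converse is related to the Besicovitch–Federer projection theorem [8], its extension to transversal families [9], and most closely Tasso's rectifiability criterion for measures with discrete slices [10]. The principle that such measures should be rectifiable comes from that literature. We give a self-contained proof of the form we need. It uses the compensated compactness method of Murat and Tartar [11], with errors that are small only in $L^1$, as in [12], [13].

Section II states the main results. Sections III and IV prove the upper and lower bounds, with the geometric part deferred to the Appendix. Section V evaluates $\Psi$ for random null vectors. Section VI shows what can happen outside our hypotheses.

### Notation

Logarithms are base 2, except for $\ln$. Random variables take values in standard Borel spaces. We write $|E|$ for Lebesgue measure, $B(a,r)$ for an open ball in $\mathbb R^k$, $B_r=B(0,r)$, and $B^p_r$ for the corresponding ball in $\mathbb R^p$. A *Lipschitz $k$-surface* is the image of a Borel subset of $\mathbb R^k$ under an injective Lipschitz map.

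## II. Strong Functional Representation for Smooth Pairs

**Definition 1** (Smooth pair). Let $X\in\mathbb R^{p+k}$ and $Y\in\mathbb R^n$ have densities $f_X,f_Y$, where $p,k\ge1$. They form a *smooth pair of codimension $k$* if there is a $C^\infty$ map $G$ from an open subset of $\mathbb R^{p+k}\times\mathbb R^n$ to $\mathbb R^k$ such that:

1. The partial derivatives $G_x,G_y$ have rank $k$ on $M=\{G=0\}$.
2. For $P_Y$-almost every $y$, the law $P_{X|Y}(\cdot|y)$ has a density $f_{X|Y}(\cdot|y)$ with respect to surface measure on the fiber $F_y=\{x:(x,y)\in M\}$.

The pair is *transversal* if, at every point of $M$ and for every nonzero $v\in\ker G_y$, the map $e\mapsto G_{xy}[e,v]$ takes $\ker G_x$ onto $\mathbb R^k$.

Since $M$ is Lebesgue null, $I(X;Y)=\infty$. Transversality is a standard condition in projection theory [14]. It says that nearby fibers through a common point cross there. Two examples are:

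- noiseless measurements $X=(A,AY)$, where the $k\times n$ matrix $A$, $k\le n$, has a joint density with $Y$;
- spherical noise $Y=X+U$, where $X$ has a density and $U$ is independent and uniform on the unit sphere of $\mathbb R^n$, $n\ge2$.

Fix finite Borel versions of the densities, with $f_{X|Y}=0$ for exceptional $y$. On $M_+=\{(x,y)\in M:f_{X|Y}(x|y)>0\}$, define for each $n\times k$ matrix $\xi$
$$J(x,y,\xi)=\frac{f_X(x)}{f_{X|Y}(x|y)}\cdot\frac{|\det(G_y\xi)|}{\sqrt{\det(G_xG_x^{\mathsf T})}}.$$
This is the rate at which $F_y$ sweeps out $P_X$-mass near $x$ as $y$ moves along the columns of $\xi$, relative to $P_{X|Y}$. Note that $J(x,y,c\xi)=c^kJ(x,y,\xi)$ for $c>0$.

**Definition 2** (Jacobian excess). Let
$$\Psi_J(X\to Y)=\inf_\Xi\mathsf E\log J(X,Y,\Xi),$$
where $\Xi$ ranges over random $n\times k$ matrices, jointly distributed with $(X,Y)$, such that almost surely
$$P_{X|Y,\Xi}(dx)\le J(x,Y,\Xi)\,P_{X|Y}(dx).\tag{1}$$

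By (1), the expectation is well defined and at least $I(X;\Xi|Y)$. The minimization involves neither an independence constraint nor a function $g$, and it imposes no relation between different values of $y$.

**Theorem 1.** *Every smooth pair satisfies $\Psi\le\Psi_J+\log e$. Every transversal smooth pair also satisfies $\Psi\ge\Psi_J$.*

In the SFRL, $Y$ ranges over a countable codebook once $Z$ is fixed. The lower bound rests on the following counterpart of this fact.

**Theorem 2.** *Let $(X,Y)$ be a transversal smooth pair of codimension $k$, and let $Z$ be any representation with $I(X;Z|Y)<\infty$. For almost every $z$, the law $P_{Y|Z=z}$ is concentrated on countably many Lipschitz $k$-surfaces.*

*Sketch of the proof.* Fix $z$. Finite information means that a typical cell $\{x:g(x,z)=y\}$ occupies a positive fraction of $F_y$. At a small scale, the cells are therefore almost whole fibers, and they almost tile the space. Two families of crossing fibers cannot both occur in such a tiling, and the absence of crossings forces a Lipschitz bound. The complete proof is in the Appendix.

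The upper bound has a consequence of the same form as the SFRL.

**Corollary 1.** *For a smooth pair, let $\xi(\cdot)$ be a Borel map with $J_0=J(X,Y,\xi(Y))>0$ almost surely. Then*
$$\Psi(X\to Y)\le H(\lfloor\log J_0\rfloor\,|\,Y)+1+\log e\le\log(\mathsf E|\log J_0|+2)+5.$$

*Proof.* Let $L=\lfloor\log J_0\rfloor$ and $\Xi=(2^Lp_{L|Y}(L|Y))^{-1/k}\xi(Y)$. Given $(Y,L)$, the density of $X$ relative to $P_{X|Y}$ is $1/p_{L|Y}(L|Y)$ on its support, which is at most $J(x,Y,\Xi)$ there. Hence (1) holds, and $\mathsf E\log J(X,Y,\Xi)\le H(L|Y)+1$. For the second inequality, use $H(L)\le1+\log(\mathsf E|L|+1)+\log e$. ∎

Both halves of Theorem 1 use one change of variables. By the implicit function theorem, $M$ is covered by countably many charts in which $x=(\theta,t)\in\mathbb R^p\times\mathbb R^k$ and $M=\{t=\Phi(\theta,y)\}$. In such a chart, $G$ is an invertible matrix function times $t-\Phi$. Thus $\Phi_y$ has rank $k$, and transversality says that $\partial_\theta(\Phi_yv)$ has rank $k$ for every nonzero $v\in\ker\Phi_y$. Also, on $M_+$,
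$$J(x,y,\xi)\,P_{X|Y}(dx|y)=f_X(x)\,|\det(\Phi_y\xi)|\,d\theta.\tag{2}$$

**Lemma 1.** *For a Borel set $E\subset\mathbb R^k$, a Lipschitz map $\psi:E\to\mathbb R^n$ and a Borel function $h\ge0$,*
$$\mathsf E\sum_{s\in E:\,(X,\psi(s))\in M_+}h(X,s)=\int_E\int h(x,s)\,J(x,\psi(s),\psi'(s))\,P_{X|Y}(dx|\psi(s))\,ds.$$

*Proof.* By additivity, it suffices to work in one chart. For each $\theta$, apply the area formula [8, 3.2.5] to $s\mapsto\Phi(\theta,\psi(s))$. Then integrate over $\theta$ and use (2). ∎

## III. Upper Bound via Poisson Functional Representation

We use the Poisson functional representation of [1] to select a small piece of a $k$-plane, on which the equation $G(X,\cdot)=0$ determines $Y$. The next lemma is a variant of bounds in [4]–[6]. We prove it because the mutual information need not be finite.

**Lemma 2.** *Suppose $P_{XV}(dx,dv)=q(x,v)P_X(dx)\Lambda(dv)$, where $\Lambda$ is $\sigma$-finite and $0\le q\le1$. Then*
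$$\Psi(X\to V)\le\mathsf E\log\frac1{q(X,V)}+\log e.$$

*Proof.* Let $Z=\{(V_i,T_i)\}$ be a Poisson process of intensity $\Lambda\times dt$, $t>0$, independent of $X$. Let $K$ minimize $T_i/q(X,V_i)$. By the mapping theorem, $(X,V_K)\sim P_{XV}$ and the minimum is $\mathrm{Exp}(1)$. In particular, $\mathsf ET_K\le1$.

Let $Z'$ be $Z$ without the selected point. By the Mecke equation [15, Theorem 4.1], the density of $(X,V_K,T_K,Z')$ with respect to $P_X\times\Lambda\times dt\times P_Z$ is an indicator that vanishes where $q=0$. Its density with respect to $P_{XV}\times\mathrm{Exp}(1)\times P_Z$ is therefore at most $e^t/q(x,v)$. Hence
$$I(X;Z|V_K)\le I(X,V_K;T_K,Z')\le\mathsf E\log\frac{e^{T_K}}{q(X,V_K)},$$
which gives the bound. ∎

*Proof of the upper bound in Theorem 1.* Take $\Xi$ satisfying (1) with $\mathsf E\log J<\infty$. Let $\rho\le J$ be the density of $P_{X|Y,\Xi}$ relative to $P_{X|Y}$. Since $\rho>0$ almost surely, $\det(G_y\Xi)\ne0$ almost surely. Write $\Xi=\chi(Y,R)$, where $R$ is uniform on $(0,1)$, independent of $Y$, and conditionally independent of $X$ given $(Y,\Xi)$. Then $I(X;R|Y)=\mathsf E\log\rho$.

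Fix $\epsilon\in(0,1)$, and let $[\cdot]_\delta$ round each entry down to a multiple of $\delta$. Call $\delta$ *fine* for $(x,y,\xi)$ if:

- $2^{-\epsilon}\le J(x,y,[\xi]_\delta)/J(x,y,\xi)\le2^\epsilon$;
- $y$ is the only point $y'\in y+\operatorname{ran}[\xi]_\delta$ with $[y']_\delta=[y]_\delta$ and $(x,y')\in M$.

When $J(x,y,\xi)>0$, all small $\delta$ are fine. Indeed, if the second condition failed along a sequence $\delta\to0$, a limit of $(y'-y)/|y'-y|$ would be a unit vector in $\operatorname{ran}\xi\cap\ker G_y$.

Choose $\delta_j$ to be fine for $(X,Y,\Xi)$ with probability at least $1-\epsilon^j$, and let $L$ be the first $j$ for which it is fine. Then $H(L)\to0$ as $\epsilon\to0$. Put
$$\Xi'=[\Xi]_{\delta_L},\qquad C=(L,\Xi',[Y]_{\delta_L}),\qquad V=(R,C,Y_0,W).$$
Here $Y_0$ is the projection of $Y$ on $(\operatorname{ran}\Xi')^\perp$, and $W=Uf_Y(Y)$ for an independent $U$ uniform on $(0,1)$. The variable $C$ is a countably valued function of $(X,Y,R)$.

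Fix a value $c$ of $C$, with matrix component $\xi'$. Substitute $y=y_0+\xi's$ and apply Lemma 1. On $\{C=c\}$, the law of $(X,R,Y_0,W)$ has density
$$\sum_{y\in y_0+\operatorname{ran}\xi':\,(x,y)\in M_+}\mathbf 1\{C(x,y,r)=c,\ w<f_Y(y)\}\,\frac{\rho(x,y,\chi(y,r))}{J(x,y,\xi')}$$
with respect to $P_X(dx)\sqrt{\det(\xi'^{\mathsf T}\xi')}\,dr\,dy_0\,dw$. By fineness, at most one term is nonzero. Thus $Y$ is a function of $(X,V)$, and Lemma 2 applies with
$$q(X,V)=\frac{2^{-\epsilon}\rho}{J(X,Y,\Xi')}\ge\frac{2^{-2\epsilon}\rho}{J(X,Y,\Xi)}.$$

The resulting representation $Z$ of $(X,V)$ also represents $(X,Y)$. Since $V$ is a function of $(Y,R,L,U)$,
$$\begin{aligned}I(X;Z|Y)&\le I(X;V|Y)+I(X;Z|V)\\&\le\mathsf E\log\rho+H(L)+\mathsf E\log\frac{J(X,Y,\Xi)}\rho+2\epsilon+\log e.\end{aligned}$$
Let $\epsilon\to0$ and take the infimum over $\Xi$. ∎

## IV. Lower Bound on $I(X;Z|Y)$

*Proof of the lower bound in Theorem 1.* Let $Y=g(X,Z)$ be a representation with $I(X;Z|Y)<\infty$. Let $\rho(x,y,z)$ be the density of $P_{X|Y,Z}$ relative to $P_{X|Y}$.

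Fix a typical $z$. By Theorem 2, $P_{Y|Z=z}$ is carried by countably many Lipschitz $k$-surfaces $\psi(E)$, which we may take disjoint. Given $Z=z$, the law of $X$ is still $P_X$. Apply Lemma 1 to test functions multiplied by $\mathbf 1\{g(x,z)=\psi(s)\}$. On $\{Y\in\psi(E)\}$, the conditional law of $(X,\psi^{-1}(Y))$ is
$$\mathbf 1\{g(x,z)=\psi(s)\}\,J(x,\psi(s),\psi'(s))\,P_{X|Y}(dx|\psi(s))\,ds.$$
Now condition on $s$, and absorb the normalizing constant by rescaling $\psi'(s)$. For $P_{YZ}$-almost every $(y,z)$, we obtain a matrix $\xi$ such that
$$\rho(x,y,z)\in\{0,J(x,y,\xi)\}\quad\text{for }P_{X|Y}(\cdot|y)\text{-almost every }x.\tag{3}$$

Condition (3) is Borel in $(y,z,\xi)$. The Jankov–von Neumann selection theorem therefore gives a measurable choice $\Xi=\xi(Y,Z)$, up to a null set. Averaging (3) over $Z$ given $(Y,\Xi)$ yields (1). Finally,
$$I(X;Z|Y)=\mathsf E\log\rho(X,Y,Z)=\mathsf E\log J(X,Y,\Xi)\ge\Psi_J.\qquad∎$$

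## V. Random Null Vectors

Let $1\le k<n$. Let $X$ be a uniformly random $k$-dimensional subspace of $\mathbb R^{n+1}$, and let $Y$ be a uniformly random line in $X^\perp$.

**Theorem 3.**

1. *For $k=1$ and $n=2$, $\Psi(X\to Y)=\log(\pi/e)$, and the cross product attains this value.*
2. *For $n\ge2k\ge4$, $\Psi(X\to Y)=\frac12\log\log k+O(1)$, with an absolute implied constant.*

For comparison, let $Y_\delta$ be uniform among the lines within angle $\delta$ of $X^\perp$. The density of $(X,Y_\delta)$ relative to the product of its marginals is a constant times an indicator. By Lemma 2, $\Psi(X\to Y_\delta)\le\log e$ for every $\delta>0$ and every $k,n$. The growth in part 2 is thus a cost of exact orthogonality.

*Proof.* Outside null sets, $Y$ is spanned by $(1,a,b)$, with $a\in\mathbb R^k$ and $b\in\mathbb R^{n-k}$, and $X$ is the row space of $[-t,\ I,\ \Theta]$. Orthogonality reads $t=a+\Theta b$. A nonzero $v=(\dot a,\dot b)\in\ker\Phi_y$ has $\dot b\ne0$, and then $\dot\Theta\mapsto\dot\Theta\dot b$ is onto. So the pair is smooth and transversal.

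To compute $J$, note that $J\,P_{X|Y}(dx)=|\det(G_y\xi)|\,\delta_0(G(x,y))P_X(dx)$, where $\delta_0$ is the Dirac distribution. This expression does not depend on coordinates or on the choice of $G$. Take $G=O_x^{\mathsf T}y$, where $O_x$ is an orthonormal basis of $x$ and $y$ is a unit vector. By rotation invariance, $\delta_0(G)P_X$ is a multiple of $P_{X|Y}(\cdot|y)$.

Consequently, for $\xi$ of rank $k$ with columns in $y^\perp$,
$$J=c\Delta,\qquad\Delta=|\det(O_x^{\mathsf T}O_\xi)|,$$
where $c>0$ does not depend on $x$, and $O_\xi$ is an orthonormal basis of $\operatorname{ran}\xi$. Write $\mathsf E_0$ for expectation under $P_{X|Y}(\cdot|y)$, under which $x$ is a uniform subspace of $y^\perp\cong\mathbb R^n$.

*Part 1.* Here $\Delta=\sin\varphi$, with $\varphi$ uniform on $[0,\pi/2]$. For fixed $c$, the minimum of $\mathsf E_0[\rho\ln(c\Delta)]$ over probability densities $\rho\le c\Delta$ is attained at
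$$\rho=c\Delta\mathbf 1\{\Delta\le\tau\},\qquad m:=\mathsf E_0[\Delta;\Delta\le\tau]=1/c.$$
Its value $F=m^{-1}\mathsf E_0[\Delta\ln\Delta;\Delta\le\tau]-\ln m$ satisfies
$$m\frac{dF}{dm}=\mathsf E_0[\rho\ln(\tau/\Delta)]-1\le0.$$
The inequality holds because, under $\rho$, the density of $\Delta$ on $[0,\tau]$ is proportional to $u/\sqrt{1-u^2}$ and hence increasing. So $F$ is least at $\tau=1$, where
$$F=\int_0^{\pi/2}\sin\varphi\,\ln\Big(\frac\pi2\sin\varphi\Big)d\varphi=\ln\pi-1.$$
Theorem 1 gives $\Psi\ge\log(\pi/e)$.

For $Y=X\times Z$, the pair $(X,Z)$ given $Y$ is rotation invariant in $Y^\perp$, and its angle has density $\sin\varphi$. Thus $I(X;Z|Y)$, in nats, is the same integral.

*Part 2.* The variable $\Delta^2$ has Wilks' distribution: it is a product of independent $\mathrm{Beta}(i/2,(n-k)/2)$ variables, $1\le i\le k$ [16, §8.4]. With $\psi_1$ the trigamma function,
$$\sigma^2:=\operatorname{Var}(\ln\Delta)=\frac14\sum_{i=1}^k\Big[\psi_1\Big(\frac i2\Big)-\psi_1\Big(\frac{i+n-k}2\Big)\Big]=\frac12\ln k+O(1).$$
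The first term shows that $\sigma\ge1$. Corollary 1 and the maximum entropy bound under a variance constraint give $\Psi\le\log\sigma+O(1)$.

Since $n-k\ge2$, the logarithm of each beta variable has a log-concave density. So does $\ln\Delta$, and its density is therefore at most $1/\sigma$ [17, Lemma 5.5]. For any $\Xi$ satisfying (1),
$$\mathsf P\{J\le u\mid Y,\Xi\}\le\mathsf E_0[J;J\le u]\le\frac1\sigma\int_{-\infty}^{\ln u}e^s\,ds=\frac u\sigma.$$
Thus $J/\sigma$ stochastically dominates a uniform variable on $(0,1)$. Theorem 1 gives $\Psi\ge\log\sigma-\log e$. ∎

## VI. Beyond Transversal Smooth Pairs

Without transversality, a code that acts on digits can beat the Jacobian bound.

**Proposition 1.** *There is a smooth pair with $\Psi=0<\Psi_J$.*

*Proof.* Let $Y$ be uniform on $(0,1)^4$ and $\Theta$ independent and uniform on $(0,6)$. Let $\lceil\Theta\rceil$ index a two-element set $T\subset\{1,2,3,4\}$, and put $X=(\Theta,Y_T)$.

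Let $d_i\in\mathbb F_3^4$ collect the $i$th ternary digits of $Y$. Choose a $2\times4$ matrix $H$ over $\mathbb F_3$ with pairwise independent columns, and put $Z=(Hd_i)_{i\ge1}$. Each map $d\mapsto(d_T,Hd)$ is a bijection, so $Z$ is a representation. It is a function of $Y$, so $\Psi=0$.

On the other hand, $J=|\xi_T|$, where $\xi_T$ is the $2\times2$ minor on the rows $T$. Suppose densities $\rho\le J$ make $\mathsf E_0[\rho\log J]$ tend to zero. This quantity is the sum of the nonnegative terms $\mathsf E_0[\rho\log\rho]$ and $\mathsf E_0[\rho\log(J/\rho)]$, so all six $|\xi_T|$ tend to 1. That contradicts the Plücker identity $\xi_{12}\xi_{34}-\xi_{13}\xi_{24}+\xi_{14}\xi_{23}=0$. ∎

Without smoothness, even the finiteness of $\Psi$ can depend on arithmetic. The same parity appears in the work of Jorgensen and Pedersen [18] on Fourier bases for Cantor measures.

**Proposition 2.** *Let $m\ge3$ be an integer and $N=\sum_{i\ge1}\omega_im^{-i}$, with $\omega_i$ i.i.d. $\mathrm{Bern}(1/2)$. Let $Y$ be independent and uniform on $\mathbb R/\mathbb Z$, and let $X=Y+N$. Then $\Psi(X\to Y)=0$ for even $m$, and $\Psi(X\to Y)=\infty$ for odd $m$.*

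*Proof.* For even $m$, let $N'$ be independent of $(Y,N)$, with i.i.d. base-$m$ digits uniform on $\{0,2,\ldots,m-2\}$. Then $N+N'$ is uniform and determines $N$. Hence $Z=Y-N'$ is a representation with $I(X;Z|Y)=0$.

For odd $m$, suppose $I(X;Z|Y)<\infty$ and fix a typical $z$. Then $X$ is uniform, $Y=g(X)$, and $\omega=\omega(X)$ is the digit sequence of $X-g(X)$. The law of $(Y,\omega)$ has a density $\rho$ relative to the product of $P_{Y|Z=z}$ and the Bernoulli measure. Let $\tau_i$ flip digit $i$. Approximating $\rho$ by functions of $y$ and finitely many digits shows that $\|\rho\circ\tau_i-\rho\|_1\to0$.

Call $x$ *$i$-good* if $x'=x+(1-2\omega_i(x))m^{-i}$ satisfies $g(x')=g(x)$, so that $\omega(x')=\tau_i\omega(x)$. By the preceding convergence, the measure of the $i$-good points tends to 1. For large $i$, there is therefore an $i$-good $x$ such that all the points $x+lm^{-i-1}$, $|l|\le m$, are $(i+1)$-good.

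Along this progression, goodness rules out consecutive values $0,0$ and $1,1$ of $\omega_{i+1}$, so this digit alternates. Since $m$ is odd, it differs from $\omega_{i+1}(x)$ at both points $x\pm m^{-i}$. This contradicts the $i$-goodness of $x$. ∎

We do not have a criterion for the finiteness of $\Psi$ for arbitrary pairs.

## Appendix

### A. Proof of Theorem 2

The case $n=k$ is trivial, so assume $n>k$. Write $\Gamma(g,E)$ for the image of Lebesgue measure on $E$ under $x\mapsto(x,g(x))$. The following lemma, proved in Appendix B, says that nearly affine fibers that nearly tile a slab are nearly parallel.

**Lemma 3.** *Let $S$ be a linear map from $\mathbb R^{n-k}$ to $k\times p$ matrices, with $S(b)$ of rank $k$ for all $b\ne0$. Let $D=B_1^p\times\mathbb R^k$. For each $j$, let $A_j\subset\mathbb R^k$ be a bounded Borel set. To each $a\in A_j$ assign measurably a label $\beta_j(a)\in\mathbb R^{n-k}$ and a smooth map $u_{j,a}:B_1^p\to\mathbb R^k$ with*
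$$u_{j,a}(0)=a,\qquad|\nabla u_{j,a}-S(\beta_j(a))|\le\epsilon_j(1+|\beta_j(a)|),\qquad\epsilon_j\to0.\tag{4}$$
*Let $\sigma_j$ be the image of Lebesgue measure on $B_1^p\times A_j$ under $(\theta,a)\mapsto((\theta,u_{j,a}(\theta)),\beta_j(a))$. Assume:*

*(a) There are Borel maps $b_j$ such that $\sigma_j-\Gamma(b_j,D)\to0$ in total variation on $W\times\mathbb R^{n-k}$, for every bounded $W\subset D$.*

*(b) $\liminf_j|\{a\in A_j\cap B_1:|\beta_j(a)|\le1\}|>0$.*

*Then there are $b^*$ and a subsequence along which, for every $\epsilon>0$,*
$$|\{a\in A_j\cap B_{1/2}:|\beta_j(a)-b^*|<\epsilon\}|\to|B_{1/2}|.$$

Fix a typical $z$, write $g=g(\cdot,z)$, and suppose the conclusion of Theorem 2 fails. Remove a countable union of Lipschitz $k$-surfaces of maximal $P_{Y|Z=z}$-measure, and restrict the conditional law of $(X,Y)$ to what remains of a suitable chart. This gives a nonzero measure $\pi$ with two descriptions:

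- Since $Z$ is independent of $X$, $\pi$ is the image of a measure $h(x)\,dx$ under $x\mapsto(x,g(x))$.
- Since $I(X;Z|Y)<\infty$, $\pi=\rho(\theta,y)\,d\theta\,\nu(dy)$ in the chart, where $\nu$ vanishes on every Lipschitz $k$-surface.

**Step 1: Localization.** Disintegrate both descriptions over $\theta$. For almost every $\theta$, the map $g(\theta,\cdot)$ carries $h(\theta,t)\,dt$ to $\rho(\theta,\cdot)\nu$, with inverse $\Phi(\theta,\cdot)$ almost everywhere.

By the Lebesgue differentiation theorem and Fubini's theorem, at $\pi$-almost every $(\theta,t,y)$ the values $h,\rho$ are positive, and $(\theta,t)$, $t$ and $\theta$ are Lebesgue points of $h$, $h(\theta,\cdot)$ and $\rho(\cdot,y)$, respectively. Fix a $\theta$ for which all these statements hold on a set of $t$ of positive measure, and translate it to $0$.

By the theorems of Lusin and Egorov, this set contains a compact set $A$ of positive measure on which $y(a):=g(0,a)$ is continuous and
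$$\frac1{|B^p_\ell|}\int_{B^p_\ell}\Big|\frac{\rho(\theta,y(a))}{\rho(0,y(a))}-1\Big|\,d\theta\to0\quad\text{uniformly as }\ell\to0.$$
Translate so that $0\in A$ is a density point, and put $A_\ell=A\cap B_\ell$.

Near $y(0)$, choose smooth coordinates $y=(a,b)$ with $a=\Phi(0,y)$ and $y(0)=0$. Then $y(a)=(a,\beta(a))$, where $\beta$ is continuous and $\beta(0)=0$. By transversality, $S(b)=\partial_\theta(\Phi_b\,b)|_{(0,0)}$ has rank $k$ for $b\ne0$. For small $\ell$, $|\theta|<\ell$ and $y,y'$ near $0$,
$$|\Phi(\theta,y)-\Phi(\theta,y')-(a-a')|\le C_0\ell(|a-a'|+|b-b'|),\tag{5}$$
with a constant $C_0\ge1$.

Let $T_\ell=\{|\theta|<\ell,\ |t-\Phi(\theta,0)|<\ell\}$. Let $\pi_\ell$ be the image of Lebesgue measure on $B^p_\ell\times A_\ell$ under $(\theta,a)\mapsto((\theta,\Phi(\theta,y(a))),y(a))$. We claim that
$$\|\pi_\ell-\Gamma(g,T_\ell)\|_{\rm TV}=o(\ell^{p+k}).\tag{6}$$

To see this, restrict $\pi$ to $\{|\theta|<\ell,\ y\in y(A_\ell)\}$. In the variables $(\theta,a)$, it has density $h(0,a)\rho(\theta,y(a))/\rho(0,y(a))$. It is therefore within $o(\ell^{p+k})$ of $h(0,0)\pi_\ell$. It is also the graph measure of $h\mathbf 1_E\,dx$ for a set $E$, which by (5) lies in the tube $T_\ell$ with its radius enlarged by $o(\ell)$. Since $0$ is a Lebesgue point of $h$, it is within $o(\ell^{p+k})$ of $h(0,0)\Gamma(g,E)$. Comparing total masses gives $|E|=(1+o(1))|T_\ell|$, and (6) follows.

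**Step 2: A stopping scale.** Put $\eta=2^{-k-2}$ and $\kappa=1/(96C_0)$. For $a\in B_{\ell/8}$ and a scale $w\in\{\ell/2,\ell/4,\ldots\}$, call $(a,w)$ *flat* if some $c(a,w)\in\beta(A_\ell)$ satisfies
$$|\{a'\in A_\ell\cap B(a,w):|\beta(a')-c(a,w)|\le\kappa w/\ell\}|\ge(1-\eta)|B_w|.$$
If $(a,w)$ and $(a',w/2)$ are flat and $|a-a'|\le w/2$, the two sets in this definition intersect. Hence
$$|c(a,w)-c(a',w/2)|\le\tfrac32\kappa w/\ell.\tag{7}$$

For fixed $R\ge1$ and small $\ell$, all scales $w\ge\ell/(4R)$ are flat, because $A$ has density one at $0$ and $\beta$ is continuous. Let $w(a)$ be the last flat scale before the first nonflat one, and put $c(a)=c(a,w(a))$. If every scale is flat, put $w(a)=0$ and $c(a)=\lim_{w\to0}c(a,w)$. In both cases $w(a)\le\ell/(2R)$.

Summing (7) gives $|c(a)-c(a,w)|\le3\kappa w/\ell$ for $w\ge w(a)$. Applying (7) once more, at the scale in $[2|a-a'|,4|a-a'|)$, gives
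$$|c(a)-c(a')|\le24\kappa|a-a'|/\ell\quad\text{whenever }|a-a'|\ge\max\{w(a),w(a')\}.\tag{8}$$

If $a\in A$ and $w(a)=0$, continuity gives $c(a)=\beta(a)$. By (8), $\beta$ is Lipschitz on the set of such $a$, and hence on its closure. Since $\nu$ vanishes on Lipschitz $k$-surfaces, this set is Lebesgue null. Thus $w(a)>0$ for almost every $a\in A\cap B_{\ell/8}$.

**Step 3: A tube with small error.** By the Vitali covering lemma, there are points $a_i$, with $w_i=w(a_i)>0$, such that the balls $B(a_i,2Rw_i)$ are disjoint and
$$\sum_i(10Rw_i)^k\ge\tfrac12(\ell/8)^k.$$
Consider the tubes $\{|\theta|<\ell,\ |t-\Phi(\theta,a_i,c(a_i))|<Rw_i\}$. For small $\ell$ they lie in $T_\ell$. They are disjoint, since by (5) and (8) two axes are at least $\frac12|a_i-a_{i'}|\ge R(w_i+w_{i'})$ apart at each $\theta$.

Take $R=j$, and choose $\ell\le j^{-2}$ sufficiently small. By (6), over one of these tubes the total variation of $\pi_\ell-\Gamma(g,T_\ell)$ is at most $\ell^pw_i^k/j$. Denote its parameters by $a_*,c_*,w$, and rescale:
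$$\tilde\theta=\frac\theta\ell,\qquad\tilde t=\frac{t-\Phi(\theta,a_*,c_*)}w,\qquad\tilde a=\frac{a-a_*}w,\qquad\tilde b=\frac{\ell(b-c_*)}w.$$
The tube becomes $B^p_1\times B_j$, and volume is divided by $\ell^pw^k$.

Let $A_j$ be the rescaled set of those $a\in A_\ell$ whose fibers meet the tube, and let $u_{j,\tilde a},\beta_j$ be the rescaled fibers and labels. For these fibers, (5) gives $|\tilde a|\le2j+2C_0|\tilde b|$. By the mean value theorem, uniformly in the fiber and in $\theta$,
$$\nabla u_{j,\tilde a}=\frac\ell w\big[\Phi_\theta(\theta,a,b)-\Phi_\theta(\theta,a_*,c_*)\big]=S(\tilde b)+o(1)|\tilde b|+O(\ell|\tilde a|).$$
So (4) holds. Assumption (a) holds with $b_j$ the rescaled $b$-coordinate of $g$, defined arbitrarily where $g$ leaves the coordinate neighborhood. Assumption (b) holds because $(a_*,w)$ is flat.

Lemma 3 with $\epsilon=\kappa/4$ now shows that $(a_*,w/2)$ is flat for some large $j$. This contradicts the definition of $w=w(a_*)$. ∎

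### B. Proof of Lemma 3

We use the following form of the div–curl lemma; compare [11], [12].

**Lemma 4.** *Let $\alpha_j,\alpha'_j$ be uniformly bounded differential forms on an open set $D$, with weak\* limits $\alpha,\alpha'$. Suppose $\alpha_j-E_j$ and $\alpha'_j-E'_j$ are closed, where $E_j,E'_j$ have measure coefficients whose total variations tend to zero on compact sets. Then, coefficientwise, for every $\zeta\in C_c^\infty(D)$,*
$$\int\zeta^2\alpha_j\wedge\alpha'_j\to\int\zeta^2\alpha\wedge\alpha'.$$

*Proof.* After mollifying at sufficiently small scales, we may assume the sequences are smooth near $\operatorname{supp}\zeta$. The limit $\alpha$ is closed. For $v_j=\zeta(\alpha_j-\alpha)$,
$$dv_j=d\zeta\wedge(\alpha_j-\alpha)+d(\zeta E_j)-d\zeta\wedge E_j.$$
Apply $K=(1-\Delta)^{-1/2}$, where $\Delta$ is the Laplacian. By the Mikhlin–Hörmander theorem, $Kd$ is of weak type $(1,1)$ and bounded on $L^{4/3}$ and $L^4$.

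The three resulting terms tend to zero in $L^2$ (by Rellich's theorem), in weak $L^1$, and in $L^1$, respectively. So $Kdv_j\to0$ in measure. It is bounded in $L^{4/3}\cap L^4$, and therefore tends to zero in $L^2$.

Also $\hat v_j\to0$ pointwise and boundedly. Writing $e$ for the unit covector in the direction of the frequency, we get $e\wedge\hat v_j\to0$ in $L^2$. Thus $\hat v_j$ is divisible by $e$ up to an error that vanishes in $L^2$. The same holds for $v'_j=\zeta(\alpha'_j-\alpha')$. Since $e\wedge e=0$, Parseval's identity gives $\int v_j\wedge v'_j\to0$, which proves the lemma. ∎

*Proof of Lemma 3.* Compactify $\mathbb R^{n-k}$ by a sphere at infinity. The $k$-covector
$$\omega(b)=\bigwedge_{i=1}^k\frac{dt_i-(S(b)\,d\theta)_i}{1+|b|}$$
extends continuously to the compactification, and is everywhere nonzero and decomposable. Its kernel is the plane $t=S(b)\theta$ for finite $b$. At infinity in direction $v$, its kernel is $\ker S(v)\times\mathbb R^k$. By the rank assumption,
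$$\omega(b)\wedge\omega(b')\ne0\quad\text{if $b$ is finite and }b'\ne b.\tag{9}$$

Pass to a subsequence along which $\sigma_j$ and $\Gamma(b_j,D)$ converge vaguely to a common limit $\sigma$. Its marginal on $D$ is Lebesgue measure.

**The limit is a mixture of planes.** For smooth $u$, the form $\delta_0(t-u(\theta))\bigwedge_id(t_i-u_i(\theta))$ is closed, being the pullback of a form of top degree on $\mathbb R^k$. Take $u=u_{j,a}$, multiply by $\phi(\beta_j(a))(1+|\beta_j(a)|)^{-k}$ for a continuous $\phi$ on the compactification, and integrate over $a$. By (4) and (a), the resulting closed form differs from $\phi(b_j)\omega(b_j)$ by a measure that tends to zero locally in total variation.

Hence $\int\phi(b)\omega(b)\,\sigma(\cdot,db)$ is closed for every such $\phi$. Disintegrate $\sigma$ over $b$ into measures $\sigma^b$ on $D$. Then $\omega(b)\sigma^b$ is closed for almost every $b$, which means that $\sigma^b$ has zero derivative along $\ker\omega(b)$. Since $D$ is convex,
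$$\sigma=\int\mu_L\times\delta_b\ \Lambda(dL,db),$$
where $L$ ranges over planes parallel to $\ker\omega(b)$ that meet $D$, and $\mu_L$ is surface measure on $L\cap D$.

**The planes do not cross.** Suppose $(L_1,c_1)$ and $(L_2,c_2)$ lie in $\operatorname{supp}\Lambda$, that $\omega(c_1)\wedge\omega(c_2)\ne0$, and that the planes meet at $x_0\in D$. Choose continuous $\phi_1,\phi_2\ge0$, positive at $c_1,c_2$ respectively, with disjoint supports. Take the supports so small that some linear functional is at least 1 on $\omega(b)\wedge\omega(b')$ throughout their product.

Let $q_i$ be the bounded density of $\int\phi_i(b)\,\sigma(\cdot,db)$. The forms $\phi_1(b_j)\omega(b_j)$ and $\phi_2(b_j)\omega(b_j)$ satisfy the hypotheses of Lemma 4, and their wedge product is zero. Applying the functional to the limit gives $q_1q_2=0$ almost everywhere.

Now take $\zeta\in C_c^\infty(D)$, with $\ze\!ta\ge0$ and $\zeta(x_0)>0$, and a nonnegative radial mollifier $\chi_\epsilon$. Then
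$$\int\zeta\,(q_1*\chi_\epsilon)\,q_2=\iint\phi_1(b)\phi_2(b')\Big[\int\zeta\,(\mu_L*\chi_\epsilon)\,d\mu_{L'}\Big]\,d\Lambda\,d\Lambda.$$
The left side tends to zero by bounded convergence. For all pairs near $(L_1,L_2)$, the planes cross transversally near $x_0$, so the bracket has a positive limit. These pairs have positive measure, which contradicts Fatou's lemma.

**The planes are parallel.** By (b), $\operatorname{supp}\Lambda$ contains a plane with a finite label. This is a graph over $B^p_1$, so any plane with a label at infinity that meets $D$ would meet it in $D$. By (9), this is impossible. All planes in the support therefore have the form $t=a+S(b)\theta$.

By compactness of the unit sphere, there is $s>0$ with $S(b)B^p_1\supset B_{s|b|}$ for all $b\ne0$. The absence of crossings gives $s|b-b'|\le|a-a'|$ on the support. So the support lies on the graph of a Lipschitz map $\gamma:\mathbb R^k\to\mathbb R^{n-k}$.

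Normalize each $\mu_L$ to be $d\theta$, and let $\lambda$ be the resulting Radon measure on intercepts $a$. For almost every $\theta$, the map
$$f_\theta(a)=a+S(\gamma(a))\theta$$
carries $\lambda$ to Lebesgue measure. For small $\theta$ these maps are uniformly bi-Lipschitz, so by continuity this holds for all small $\theta$, including $0$. Thus $\lambda$ is Lebesgue measure, and $\det f_\theta'=1$ almost everywhere.

For almost every $a$, the polynomial $\theta\mapsto\det f'_\theta(a)$ therefore equals 1 at all small rational $\theta$, and hence identically. If $\gamma'(a)v\ne0$, the rank assumption supplies a $\theta$ with $S(\gamma'(a)v)\theta=-v$, at which the determinant vanishes. So $\gamma'=0$ almost everywhere, and $\gamma$ is a constant $b^*$. That is, $\sigma=dx\times\delta_{b^*}$.

Finally, let $r<1/2$ and $W=\{(\theta,t)\in D:|t-S(b^*)\theta|<r\}$. Then
$$\liminf_j\sigma_j(W\times\{|b-b^*|<\epsilon\})\ge|B_1^p||B_r|.$$
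For small $\epsilon$ and large $j$, (4) shows that every fiber contributing to the left side has $|a|<1/2$. The set in the conclusion of the lemma thus has measure at least $|B_r|-o(1)$. This extends to every $\epsilon>0$ by monotonicity. Letting $r\uparrow1/2$ completes the proof. ∎
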